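\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\be}{\mathbf{e}}
\newcommand{\bef}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\xn}[1]{\|#1\|_{\bX}}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\longthmtitle}[1]{\mbox{}{\textit{(#1):}}}
\newcommand{\oprocend}{\unskip\hfill$\bullet$}

\title{A Short Stability Proof for Incremental Local Volt/Var Control Under Linearized Power Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
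This paper revisits the stability theorem of Cavraro, Yuan, Singh, and Cort\'es for incremental local Volt/Var control. The power flow is linearized, with positive definite reactance matrix $\bX$, and each generator tracks a nonincreasing function of its voltage, with feasible values and slope at most $M$ in magnitude. By summing one scalar inequality and completing a square, we show that the update is a contraction for every stepsize $\epsilon\in(0,1]$ with $\epsilon<2/(1+\|\bX\|M)$. The proof needs no linearization of the controller and no eigenvalue analysis, and it gives global exponential stability. The original statement also admits equality in the stepsize bound, where we show that it can fail. We determine exactly when it does, and prove that it holds for the tanh networks of the original design.
\end{abstract}

\section{Introduction}

Distributed energy resources (DERs) can support the voltages of a distribution network by adjusting their reactive power. Under local Volt/Var control, each DER does so by looking only at its own voltage. Since the grid couples these loops, steep control curves may cause oscillations. An \emph{incremental} rule counters this by moving only a fraction $\epsilon$ of the way to the prescribed set point at each step. This paper gives an elementary account of how large $\epsilon$ can be.

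\emph{Literature Review:} Let $\kappa=\|\bX\|M$, where $\bX$ is the reactance matrix of the DER buses and $M$ bounds the slopes of the curves. Extending a scheme with linear curves~\cite{CC}, Cavraro, Yuan, Singh, and Cort\'es~\cite[Prop.~1]{CYSC} state that the equilibria are asymptotically stable for $0<\epsilon\le\min\{1,2/(1+\kappa)\}$. Their argument is local. It computes the Jacobian of the update, symmetrizes it with $\bX^{1/2}$, bounds its eigenvalues in a separate lemma, and concludes by linearization.

Two later works give global results for smaller stepsizes. The journal version~\cite[Prop.~IV.2]{YCSC} estimates a Euclidean matrix norm and requires $\epsilon<\min\{1,2/(1+\kappa)^2\}$. Yuan, Feng, Shi, and Cort\'es~\cite[Thm.~III.3]{YFSC} use a quadratic Lyapunov function weighted by the reactances. They allow non-local controllers and require $\epsilon<\min\{1,2/(1+\kappa^2)\}$. Neither result recovers the range of~\cite{CYSC} when $\kappa>1$.

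Earlier, Zhou \emph{et al.}~\cite{ZFC,ZFLCL} proved convergence of a projected form of the same rule, for curves that are strictly decreasing outside a deadband. Their analysis rests on a convex cost obtained by integrating the inverses of the curves. We therefore claim no priority for global convergence itself.

The ideas we combine are also known. Our norm is the one used in~\cite{YFSC}, which is the closest earlier argument. Inequality~\eqref{eq:sector} below is called \emph{cocoercivity}, and rewriting it as membership in a ball is a standard step for firmly nonexpansive maps~\cite[Ch.~4]{BC}. The resulting contraction factor is the classical one of gradient descent, which Ryu, Hannah, and Yin~\cite{RHY} derive from the geometry of disks. No result of these works is invoked in our proofs.

\emph{Statement of Contributions:} In the linearized model of~\cite{CYSC}, we give a three-step proof of stability for all $\epsilon\in(0,1]$ with $\epsilon<2/(1+\kappa)$. The curves need only be nonincreasing, $M$-Lipschitz, and feasible, and the conclusion is global with an explicit rate. This covers every stepsize for which~\cite{CYSC} gives an argument. The statement printed there includes one more value, $\epsilon=2/(1+\kappa)$ when $\kappa\ge1$, at which it is false in general. We settle this value by examining the equality case of our proof. The theorem is thus proved in every instance in which it is true.

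Section~\ref{sec:model} recalls the model. Section~\ref{sec:proof} contains the whole proof for stepsizes below the bound, and Section~\ref{sec:critical} treats the bound itself. Section~\ref{sec:conc} concludes.

\emph{Notation:} Vectors and matrices are in boldface, and $a_n$ is entry $n$ of $\mathbf{a}$. We write $\|\bX\|$ for the operator norm induced by the Euclidean norm. For symmetric positive definite $\bX$, $\xn{\mathbf{a}}=(\mathbf{a}^\top\bX\mathbf{a})^{1/2}$ is the norm of the inner product $\mathbf{a}^\top\bX\mathbf{b}$. Stability notions are the same in either norm, as the dimension is finite.

\section{Grid Model and Local Control Scheme}\label{sec:model}

We work in the setting of~\cite{CYSC}. Let $\mcC$ be the set of the $C$ buses with a DER, and let $\bq,\bv\in\real^C$ be their reactive power injections and voltage magnitudes. With all other injections held fixed, the linearized power flow reads
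\begin{equation}\label{eq:grid}
\bv(\bq)=\bX\bq+\hat\bv,
\end{equation}
where $\hat\bv$ is constant and $\bX$ is symmetric positive definite. DER $n$ can inject any value in $\mcB_n=[q_{\min,n},q_{\max,n}]$. The state space is the box $\mcB=\prod_{n\in\mcC}\mcB_n$, and ``global'' refers to all initial conditions in $\mcB$.

Each DER has an \emph{equilibrium function} $\phi_n:\real\to\real$. For some finite $M\ge0$, we assume that every $\phi_n$
\begin{itemize}
\item[C1)] is $M$-Lipschitz,
\item[C2)] is nonincreasing, and
\item[C3)] takes values in $\mcB_n$.
\end{itemize}
In~\cite{CYSC}, the functions are differentiable and $M=\max_{n,v}|\phi_n'(v)|$. This implies C1) by the mean value theorem.

Writing $\bphi(\bv)=(\phi_n(v_n))_{n\in\mcC}$, the control rule is
\begin{equation}\label{eq:rule}
\begin{aligned}
\bq(t+1)&=\bef(\bq(t)),\\
\bef(\bq)&=(1-\epsilon)\bq+\epsilon\,\bphi(\bv(\bq)),
\end{aligned}
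\end{equation}
with $0<\epsilon\le1$. By C3) and convexity, $\bef$ maps $\mcB$ into itself. Throughout, $\kappa=\|\bX\|M$.

\section{Stability Below the Critical Stepsize}\label{sec:proof}

The next result is the theorem of~\cite{CYSC} with a strict stepsize bound and a global conclusion.

\begin{proposition}\longthmtitle{Global exponential stability}\label{prop:main}
Assume C1)--C3), $0<\epsilon\le1$, and $\epsilon<2/(1+\kappa)$. Then~\eqref{eq:rule} has a unique equilibrium $\bq^\sharp$, and every trajectory satisfies
\[
\xn{\bq(t)-\bq^\sharp}\le\rho^t\,\xn{\bq(0)-\bq^\sharp},
\]
where $\rho=\max\{1-\epsilon,\ \epsilon(1+\kappa)-1\}<1$. Moreover, with $\bv^\sharp=\bv(\bq^\sharp)$, each point $(v_n^\sharp,q_n^\sharp)$ lies on the graph of $\phi_n$.
\end{proposition}

\begin{proof}
For $\bq,\bq'\in\mcB$, set
\[
\be=\bq-\bq',\qquad \bg=\bphi(\bv(\bq'))-\bphi(\bv(\bq)).
\]
By C1) and C2), $g_n$ lies between $0$ and $M(\bX\be)_n$, so $g_n^2\le Mg_n(\bX\be)_n$. Summing over $n$ gives
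\begin{equation}\label{eq:sector}
\bg^\top\bX\bg\le\|\bX\|\,\bg^\top\bg\le\kappa\,\bg^\top\bX\be .
\end{equation}
Completing the square turns this into
\begin{equation}\label{eq:ball}
\xn{\bg-\tfrac\kappa2\be}\le\tfrac\kappa2\xn{\be}.
\end{equation}
Since $\bef(\bq)-\bef(\bq')=(1-\epsilon)\be-\epsilon\bg$, the triangle inequality yields
\begin{align}
\xn{\bef(\bq)-\bef(\bq')}
&=\xn{(1-\epsilon-\tfrac{\epsilon\kappa}2)\be-\epsilon(\bg-\tfrac\kappa2\be)}\notag\\
&\le\bigl(|1-\epsilon-\tfrac{\epsilon\kappa}2|+\tfrac{\epsilon\kappa}2\bigr)\xn{\be}\notag\\
&=\rho\,\xn{\be}.\label{eq:contr}
\end{align}
Thus $\bef$ is a contraction of the closed set $\mcB$, and it has a unique fixed point $\bq^\sharp$ by Banach's theorem. Taking $\bq'=\bq^\sharp$ in~\eqref{eq:contr} gives the rate. Finally, as $\epsilon>0$, the equation $\bef(\bq^\sharp)=\bq^\sharp$ is equivalent to $\bq^\sharp=\bphi(\bv^\sharp)$.
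\end{proof}

\begin{remark}\longthmtitle{Comparison with earlier proofs}
The proof replaces the Jacobian, the matrix square root, the eigenvalue lemma, and the linearization theorem of~\cite{CYSC} with~\eqref{eq:sector}--\eqref{eq:contr}. Its only matrix estimate is $\bg^\top\bX\bg\le\|\bX\|\bg^\top\bg$. Banach's theorem is used only to produce an equilibrium, whose existence~\cite{CYSC} does not assert. The stability of a given equilibrium follows from~\eqref{eq:contr} alone.

In our notation, the argument in~\cite{YFSC} expands $\xn{(1-\epsilon)\be-\epsilon\bg}^2$ and discards the cross term, a nonpositive multiple of $\bg^\top\bX\be$. For local controllers, \eqref{eq:sector} shows that this term offsets $\xn{\bg}^2$. Centering $\bg$ at $\frac\kappa2\be$ exploits this without any expansion, and it is what replaces $\kappa^2$ by $\kappa$ in the stepsize bound.\oprocend
\end{remark}

\section{Stability at the Critical Stepsize}\label{sec:critical}

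It remains to consider $\epsilon=2/(1+\kappa)\le1$. This value is allowed in the statement of~\cite[Prop.~1]{CYSC}, although the proof given there derives only the strict bound. The following example shows that it cannot be allowed in general.

\begin{example}\longthmtitle{Persistent oscillations}
Let $C=1$, $\bX=1$, $\hat v=1$, $\mcB=[-6,6]$, and $\phi(v)=-3h(v-1)$, where
\[
h(x)=\begin{cases}x,&|x|\le1,\\ \operatorname{sign}(x)\,(2-1/|x|),&|x|>1.\end{cases}
\]
Then $\phi$ is continuously differentiable and decreasing, takes values in $\mcB$, and has $\max|\phi'|=3$. All hypotheses of~\cite[Prop.~1]{CYSC} hold with $\epsilon=1/2$. Yet $f(q)=-q$ for $|q|\le1$, so the equilibrium $0$ is not asymptotically stable.\oprocend
\end{example}

An exactly linear piece of maximal slope turns out to be necessary for such a failure.

\begin{proposition}\longthmtitle{Exact criterion at the critical stepsize}\label{prop:critical}
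Assume C1)--C3) and $\epsilon=2/(1+\kappa)\le1$. Then~\eqref{eq:rule} has a unique equilibrium $\bq^\sharp=\bphi(\bv^\sharp)$, with $\bv^\sharp=\bv(\bq^\sharp)$, and it is Lyapunov stable. Consider the condition
\begin{itemize}
\item[(L)] there is $\be\ne\mathbf{0}$ with $\bX\be=\|\bX\|\be$ such that, whenever $e_n\ne0$, the function $\phi_n$ is affine with slope $-M$ in a neighborhood of $v_n^\sharp$.
\end{itemize}
If (L) holds, then $\bq^\sharp$ is not asymptotically stable. Otherwise, it is globally asymptotically stable.
\end{proposition}

\begin{proof}
Note that $\kappa\ge1$. The equilibria do not depend on $\epsilon>0$, so Proposition~\ref{prop:main}, applied with a smaller stepsize, provides $\bq^\sharp$ and its uniqueness. The derivation of~\eqref{eq:sector}--\eqref{eq:contr} did not use the stepsize bound, and now $\rho=1$. Hence $\xn{\bq(t)-\bq^\sharp}$ is nonincreasing, which gives Lyapunov stability.

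Suppose (L) holds. For all small $s$ of either sign,
\[
\bphi(\bv(\bq^\sharp+s\be))=\bq^\sharp-\kappa s\be .
\]
By C3), the line through $\bq^\sharp$ in the direction $\be$ therefore lies in $\mcB$ near $\bq^\sharp$. Also, $\bef(\bq^\sharp+s\be)=\bq^\sharp-s\be$, because $1-\epsilon-\epsilon\kappa=-1$. So there are orbits of period two arbitrarily close to $\bq^\sharp$.

Conversely, suppose some trajectory does not converge to $\bq^\sharp$. Its distance from $\bq^\sharp$ then tends to some $d>0$. Let $\bq\in\mcB$ be a limit point of the trajectory. By continuity, $\bq$, $\bef(\bq)$, and $\bef(\bef(\bq))$ are all at distance $d$ from $\bq^\sharp$. Define $\be$ and $\bg$ as before, with $\bq'=\bq^\sharp$. Since $1-\epsilon-\frac{\epsilon\kappa}2=-\frac\epsilon2$,
\begin{align*}
d&=\epsilon\,\xn{\tfrac12\be+(\bg-\tfrac\kappa2\be)}
\le\epsilon\bigl(\tfrac12+\tfrac\kappa2\bigr)d=d .
\end{align*}
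Equality thus holds both in the triangle inequality and in~\eqref{eq:ball}. This forces $\bg-\frac\kappa2\be=\frac\kappa2\be$, that is, $\bg=\kappa\be$. In particular, $\bef(\bq)=\bq^\sharp-\be$.

Substituting $\bg=\kappa\be$ in~\eqref{eq:sector} gives $\be^\top(\|\bX\|\bI-\bX)\be=0$. The matrix is positive semidefinite, so $\bX\be=\|\bX\|\be$, and hence $g_n=M(\bX\be)_n$. The secant of $\phi_n$ between $v_n^\sharp$ and $v_n^\sharp+\|\bX\|e_n$ therefore has slope $-M$ whenever $e_n\ne0$. By C1), $\phi_n$ coincides with this secant on the whole segment. The same reasoning applies to $\bef(\bq)=\bq^\sharp-\be$ and covers the segment on the other side of $v_n^\sharp$. Thus (L) holds.
\end{proof}

The equilibrium functions trained in~\cite{CYSC} are the networks
\begin{equation}\label{eq:nn}
\phi_n(v)=\sum_{j=1}^{H}w_{n,j}\tanh(v+b_{n,j}),\qquad w_{n,j}\le0 .
\end{equation}
For them, the statement is correct exactly as printed.

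\begin{corollary}\longthmtitle{Analytic equilibrium functions}
Let the functions $\phi_n$ satisfy C1)--C3) and be real analytic on $\real$, as in~\eqref{eq:nn}. If $0<\epsilon\le\min\{1,2/(1+\kappa)\}$, then the unique equilibrium of~\eqref{eq:rule} is globally asymptotically stable.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:main}, only $\epsilon=2/(1+\kappa)\le1$ needs attention, and then $M>0$. An analytic function that is affine with slope $-M$ on an interval is so on all of $\real$, contradicting C3). Hence (L) fails and Proposition~\ref{prop:critical} applies.
\end{proof}

\section{Conclusions}\label{sec:conc}

Under linearized power flow, the stability of incremental Volt/Var control with feasible, nonincreasing, $M$-Lipschitz curves follows from a scalar inequality, a completed square, and the triangle inequality. This covers all stepsizes in $(0,1]$ below $2/(1+\|\bX\|M)$. When that threshold is at most one, the equality case of the same proof decides stability at the threshold. The argument relies on the constant symmetric matrix in~\eqref{eq:grid}, and we make no claim about the nonlinear AC model.

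\begin{thebibliography}{9}

\bibitem{CC}
G.~Cavraro and R.~Carli, ``Local and distributed voltage control algorithms in distribution networks,'' \emph{IEEE Trans. Power Syst.}, vol.~33, no.~2, pp.~1420--1430, 2018.

\bibitem{CYSC}
G.~Cavraro, Z.~Yuan, M.~K. Singh, and J.~Cort\'es, ``Learning local Volt/Var controllers towards efficient network operation with stability guarantees,'' in \emph{Proc. IEEE Conf. on Decision and Control}, 2022, arXiv:2208.09117.

\bibitem{YCSC}
Z.~Yuan, G.~Cavraro, M.~K. Singh, and J.~Cort\'es, ``Learning provably stable local Volt/Var controllers for efficient network operation,'' arXiv:2209.12956, 2022.

\bibitem{YFSC}
Z.~Yuan, J.~Feng, Y.~Shi, and J.~Cort\'es, ``Stability constrained voltage control in distribution grids with arbitrary communication infrastructure,'' arXiv:2507.18158, 2025.

\bibitem{ZFC}
X.~Zhou, M.~Farivar, and L.~Chen, ``Pseudo-gradient based local voltage control in distribution networks,'' in \emph{Proc. Allerton Conf. on Communication, Control, and Computing}, 2015, arXiv:1508.02796.

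\bibitem{ZFLCL}
X.~Zhou, M.~Farivar, Z.~Liu, L.~Chen, and S.~H. Low, ``Reverse and forward engineering of local voltage control in distribution networks,'' \emph{IEEE Trans. Autom. Control}, vol.~66, no.~3, pp.~1116--1128, 2021.

\bibitem{BC}
H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd~ed. Springer, 2017.

\bibitem{RHY}
E.~K. Ryu, R.~Hannah, and W.~Yin, ``Scaled relative graph: Nonexpansive operators via 2D Euclidean geometry,'' arXiv:1902.09788, 2019.

\end{thebibliography}

\end{document}
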